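# Limited Memory Bundle Method: A Short Convergence Proof under Matrix Bounds and a Counterexample without Them

Claude

*Autonomous unpublished manuscript*

We give a short proof that the cluster points of the limited memory bundle method are stationary, for a locally Lipschitz objective with a bounded level set and finite line searches. The proof requires three bounds on the variable metric matrices, on which the original proof of Haarala, Miettinen, and Mäkelä also depends. Their theorem is printed without these bounds, and we show by a continuously differentiable example that in this form it is false. Two safeguards in the matrix updating enforce the bounds, so the safeguarded method needs no assumption on the matrices.

**Keywords:** Nonsmooth optimization, bundle methods, limited memory methods, global convergence, counterexample.

## 1 Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\mathbb R^n, \tag{1}$$

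where $f$ is locally Lipschitz continuous. A point $x$ is called stationary if $0\in\partial f(x)$, where $\partial f$ is the Clarke subdifferential [4].

Bundle methods for (1) can work with bounded storage because old subgradients may be aggregated (see [10]). Lukšan and Vlček [12, 14] combined an aggregation of only three subgradients with a variable metric. Haarala, Miettinen, and Mäkelä [7] represented that metric by limited memory matrices [3]. A journal account is [8], and descendants of the method remain in use (see, e.g., [9]).

The main result of [7], its Theorem 12, asserts that all cluster points of the method are stationary if the initial level set is bounded and the line searches are finite. The proof follows [14] and goes through eight lemmas. It expands each aggregate into past subgradients, shortens the expansion by Carathéodory's theorem, and passes to the limit in every term. Null steps are treated by SR1 algebra, a trace estimate, and a lemma quoted from [12].

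Our proof has three short lemmas. Near a nonstationary point, all subgradients and their locality measures satisfy one *linear* inequality, and aggregation preserves it automatically. This removes the expansions and Carathéodory's theorem. Null steps are treated by counting memory updates and expanding one quadratic.

We do not prove Theorem 12 of [7] as printed, because it is false (Theorem 7). We prove it under the matrix bounds (A1)–(A3) of Section 3, which the argument of [7] also relies on (Theorem 5). For a method with two added safeguards, we prove it without assumptions on the matrices (Corollary 6). The negative results concern the algorithm specified in [7]. We make no claim about later variants or software.

Several ingredients are known. Bounding a stationarity measure from below near a nonstationary point is familiar from gradient sampling (see, e.g., [2]). The estimate along a segment in Lemma 4 goes back to Wolfe [15] (see also [10, 12]). Prescribing quasi-Newton iterates and then interpolating an objective is the technique of [5, 13] and, recently, of [6, 11]. Failure of memoryless BFGS on nonsmooth functions is studied in [1]. Those examples concern methods without the correction and the length control of [7].

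Section 2 describes the method and the safeguards. Section 3 contains the convergence proof, Section 4 the counterexamples, and Section 5 the conclusions.

## 2 Limited Memory Bundle Method

In this section we restate the method of [7], omitting the details of efficient implementation. The parameters satisfy

$$0<t_{min}<1<t_{max},\quad C>0,\quad \varrho\in(0,\tfrac12),\quad 0<\varepsilon_L<\varepsilon_R<\tfrac12,\quad 0<\varepsilon_A<\varepsilon_R-\varepsilon_L,$$

together with $\omega\ge1$ and $\varepsilon\ge0$. The locality measure is

$$\beta(x,y,\xi)=\max\{\,|f(x)-f(y)+(y-x)^T\xi|,\ \gamma\|y-x\|^\omega\,\},$$

where $\gamma>0$, except that $\gamma=0$ is allowed for convex $f$.

**Algorithm 1.** (Limited Memory Bundle Method).

*Step 0: (Initialization.)* Choose $x_1=y_1$ and $\xi_1\in\partial f(x_1)$. Start with an empty memory and $k=1$.

*Step 1: (Serious step initialization.)* Set $m=k$, $\tilde\xi_k=\xi_k$, and $\tilde\beta_k=0$.

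*Step 2: (Matrix.)* Let $H_k$ be the BFGS matrix if $k=m$ and the SR1 matrix if $k>m$, as described below. Here $H_1=I$.

*Step 3: (Correction.)* Set $D_k=H_k+\varrho I$ if $\tilde\xi_k^TH_k\tilde\xi_k<\varrho\|\tilde\xi_k\|^2$, or if this correction was made at some iteration $j$ with $m<j<k$. Otherwise, set $D_k=H_k$. Set $d_k=-D_k\tilde\xi_k$.

*Step 4: (Stopping criterion.)* Stop if both

$$w_k=\tilde\xi_k^TD_k\tilde\xi_k+2\tilde\beta_k\qquad\text{and}\qquad q_k=\tfrac12\|\tilde\xi_k\|^2+\tilde\beta_k$$

are at most $\varepsilon$.

*Step 5: (Line search.)* Set $\theta_k=C/\max\{C,\|d_k\|\}$ and select an initial step size $t_I^k\in[t_{min},t_{max})$. The line search returns $t_k\in(0,t_I^k]$ and

$$s_k=t_k\theta_kd_k,\quad y_{k+1}=x_k+s_k,\quad \xi_{k+1}\in\partial f(y_{k+1}),\quad \beta_{k+1}=\beta(x_k,y_{k+1},\xi_{k+1}).$$

Set $u_k=\xi_{k+1}-\xi_m$. The search ends either with a *serious step*, for which

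$$f(y_{k+1})\le f(x_k)-\varepsilon_Lt_k\theta_kw_k\quad\text{and}\quad\big(t_k\ge t_{min}\ \text{ or }\ \beta_{k+1}>\varepsilon_A\theta_kw_k\big), \tag{2}$$

or with a *null step*, for which

$$\beta_{k+1}-\theta_kd_k^T\xi_{k+1}\le\varepsilon_R\theta_kw_k. \tag{3}$$

After a serious step, set $x_{k+1}=y_{k+1}$, increase $k$, and go to Step 1. After a null step, set $x_{k+1}=x_k$.

*Step 6: (Aggregation.)* Choose $(\tilde\xi_{k+1},\tilde\beta_{k+1})$ to minimize

$$\varphi_k(\xi,\beta)=\xi^TD_k\xi+2\beta$$

over the convex hull of $(\xi_m,0)$, $(\xi_{k+1},\beta_{k+1})$, and $(\tilde\xi_k,\tilde\beta_k)$. Increase $k$ and go to Step 2.

The convergence proof uses nothing else about the line search. In Section 4 we also use its treatment of the first trial $t_I^k$. This trial is accepted as a serious step if (2) holds. Otherwise, it is accepted as a null step if (3) holds and $k=m$.

The memory holds at most $m_c$ pairs $(s_i,u_i)$, and the oldest is dropped when room is needed. The pair $(s_k,u_k)$ is stored only if

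$$s_k^Tu_k>0\qquad\text{and}\qquad d_k^Tu_k+\tilde\xi_k^Ts_k>0. \tag{4}$$

After a serious step, $H_{k+1}$ is the limited memory inverse BFGS matrix [3] of the stored pairs, built on a positive multiple $\vartheta I$ of the identity. If $s_k^Tu_k>0$, the newest pair takes part in this matrix whether or not it is stored, and $\vartheta=s_k^Tu_k/\|u_k\|^2$. This is the rule given at the end of Section 2 of [7].

After a null step, $H_{k+1}$ is the inverse SR1 matrix

$$I-Q(N+Q^TQ)^{-1}Q^T. \tag{5}$$

Here $Q$ has the columns $u_i-s_i$ of the stored pairs, and $N$ is symmetric with $N_{ij}=s_i^T(u_j-s_j)$ for $i\ge j$. This is formula (15) of [7], regrouped. If $k>m$ and the update leaves the memory full, the update is cancelled unless

$$\tilde\xi_{k+1}^TH_{k+1}\tilde\xi_{k+1}\le\tilde\xi_{k+1}^TH_k\tilde\xi_{k+1}. \tag{6}$$

This completes the method of [7]. The *safeguarded method* has two further rules, where $\Lambda\ge1$ is an arbitrary constant.

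**(S1)** A pair is stored only if the resulting matrix $N$ is positive definite.

**(S2)** If $k=m$ and $\|H_k\xi_k\|>\Lambda\|\xi_k\|$, then $H_k$ is replaced by $I$.

Both rules can be checked in $O(nm_c+m_c^3)$ operations. Rule (S1) enforces the property of $N$ on which the proof of [7, Lemma 1] is based.

LEMMA 1. *In the safeguarded method, every $H_k$ is well defined and positive definite, and $\|H_k\tilde\xi_k\|\le\Lambda\|\tilde\xi_k\|$. Moreover, $H_k\preceq I$ if $k>m$.*

PROOF. Since $N\succ0$, the matrix (5) exists. By the Woodbury identity it equals $(I+QN^{-1}Q^T)^{-1}$, so its eigenvalues lie in $(0,1]$. BFGS updates with $s^Tu>0$ preserve positive definiteness [3], and (S2) gives the bound for $k=m$. □

## 3 Convergence Analysis

As in [7], we assume that $f$ is locally Lipschitz continuous, that $\{x\mid f(x)\le f(x_1)\}$ is bounded, and that every line search is finite. We also assume that the matrices exist and satisfy the following bounds.

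**(A1)** There is $\mu>0$ such that $\tilde\xi_k^TD_k\tilde\xi_k\ge\mu\|\tilde\xi_k\|^2$ for all $k$.

**(A2)** If the number of serious steps is finite, there is $M>0$ such that $D_k\preceq MI$ for all $k$.

**(A3)** If the number of serious steps is infinite, the sequence $(d_k)$ is bounded.

All three hold if the eigenvalues of the matrices $D_k$ stay in a compact subinterval of $(0,\infty)$.

In [7], (A1) and (A2) are asserted in Lemmas 3 and 10, on the basis of the claim that the SR1 matrices satisfy $0\prec H_k\preceq I$. Example 8 shows that this claim can fail. Condition (A3) enters tacitly in the proof of Theorem 12, where $w_k\to0$ is inferred from $\theta_kw_k\to0$.

From [4, Propositions 2.1.2, 2.1.5, and 2.2.7] we use the following facts. The mapping $\partial f$ is locally bounded, has a closed graph, and has nonempty compact convex values. For convex $f$, it is the subdifferential of convex analysis.

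By (A1),

$$w_k\ge\mu\|\tilde\xi_k\|^2+2\tilde\beta_k\ge0, \tag{7}$$

so $f(x_k)$ is nonincreasing by (2). Since also $\|s_k\|\le t_kC\le t_{max}C$, all the points $x_k$ and $y_k$ lie in a closed ball $B$. Let $L>0$ be a Lipschitz constant of $f$ on $B$ that also bounds all subgradients at points of $B$. Then $\|\xi_k\|\le L$ and $\|\tilde\xi_k\|\le L$.

We first show that $w_k$ stays away from zero near a nonstationary point (Lemma 2). We then show that serious steps (Lemma 3) and null steps (Lemma 4) both force it to be small. Theorem 5 combines these facts.

LEMMA 2. *If $\bar x\in B$ is not stationary, there is $\delta>0$ such that $w_k\ge\delta$ whenever $\|x_k-\bar x\|\le\delta$.*

PROOF. By separation, there is a vector $v$ with $v^T\xi>1$ for all $\xi\in\partial f(\bar x)$. We claim that, for some $c>0$,

$$v^T\xi+c\,\beta(x,y,\xi)\ge1\qquad\text{whenever}\quad\|x-\bar x\|\le1/c,\quad y\in B,\quad\xi\in\partial f(y). \tag{8}$$

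Otherwise, take a violating triple for each $c=1,2,\dots$. These triples have $v^T\xi<1$ and $\beta\le(1+L\|v\|)/c$. Hence a subsequence converges to a triple $(\bar x,y,\xi)$ with

$$\xi\in\partial f(y),\qquad v^T\xi\le1,\qquad\beta(\bar x,y,\xi)=0.$$

If $\gamma>0$, then $y=\bar x$. If $f$ is convex, then for all $z$,

$$f(z)\ge f(y)+\xi^T(z-y)=f(\bar x)+\xi^T(z-\bar x).$$

In both cases $\xi\in\partial f(\bar x)$, contrary to the choice of $v$. This proves (8).

Now let $\|x_k-\bar x\|\le1/c$. Since $x_m=\dots=x_k$, the pairs $(\xi_m,0)$ and $(\xi_j,\beta_j)$, $m<j\le k$, satisfy $v^T\xi+c\beta\ge1$. Step 6 forms only convex combinations, so

$$v^T\tilde\xi_k+c\tilde\beta_k\ge1.$$

One of these two terms is at least $1/2$. Thus (7) gives $w_k\ge\delta$ for $\delta=\min\{\mu/(4\|v\|^2),\,1/c\}$. □

LEMMA 3. *If there are infinitely many serious steps, then $\theta_kw_k\to0$ along them.*

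PROOF. Let $K=2LC+\gamma C^\omega$. At a serious step with $t_k<t_{min}<1$, condition (2) gives

$$\varepsilon_A\theta_kw_k<\beta_{k+1}\le2L\|s_k\|+\gamma\|s_k\|^\omega\le Kt_k.$$

Hence every serious step satisfies

$$f(x_k)-f(x_{k+1})\ge\varepsilon_L\theta_kw_k\min\{t_{min},\ \varepsilon_A\theta_kw_k/K\}.$$

The left side tends to zero, because $f(x_k)$ is monotone and bounded. □

LEMMA 4. *If the algorithm does not stop and takes only finitely many serious steps, then $w_k\to0$.*

PROOF. Let $m$ have its final value. A correction made at an iteration $k>m$ is repeated forever, so $D_k-H_k$ is eventually constant. An update with $k>m$ that escapes the test (6) increases the number of stored pairs, which can happen at most $m_c$ times. When the memory is unchanged, $H_{k+1}=H_k$. Thus, for all large $k$, inequality (6) holds with $D$ in place of $H$, that is,

$$w_{k+1}\le\varphi_k(\tilde\xi_{k+1},\tilde\beta_{k+1}).$$

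Let $h=\xi_{k+1}-\tilde\xi_k$. For every $\lambda\in[0,1]$, Step 6 now gives

$$\begin{aligned}
w_{k+1}&\le\varphi_k\big(\tilde\xi_k+\lambda h,\ (1-\lambda)\tilde\beta_k+\lambda\beta_{k+1}\big)\\
&=w_k+2\lambda\big(\beta_{k+1}-d_k^T\xi_{k+1}+\tilde\beta_k-w_k\big)+\lambda^2h^TD_kh.
\end{aligned}$$

Dividing (3) by $\theta_k\le1$ and using $\beta_{k+1}\ge0$, we get $\beta_{k+1}-d_k^T\xi_{k+1}\le\varepsilon_Rw_k$. Also $\tilde\beta_k\le w_k/2$ by (7), and $\|h\|\le2L$. With (A2), this yields

$$w_{k+1}\le w_k-\lambda(1-2\varepsilon_R)w_k+4L^2M\lambda^2. \tag{9}$$

Taking $\lambda=0$ shows that $w_k$ converges to some $\bar w\ge0$. Letting $k\to\infty$ in (9) gives $(1-2\varepsilon_R)\bar w\le4L^2M\lambda$ for every $\lambda\in(0,1]$. Hence $\bar w=0$. □

THEOREM 5. *Let $f$ be locally Lipschitz continuous with $\{x\mid f(x)\le f(x_1)\}$ bounded, let every line search be finite, and let $\varepsilon=0$. If (A1)–(A3) hold, then either Algorithm 1 stops at a stationary point, or every cluster point of $(x_k)$ is stationary.*

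PROOF. If the algorithm stops, then $w_k=0$, and $x_k$ is stationary by Lemma 2. Otherwise, suppose that $\bar x$ is a nonstationary cluster point, and take $\delta$ from Lemma 2.

If the number of serious steps is finite, then $x_k=\bar x$ and $w_k\ge\delta$ for all large $k$. This contradicts Lemma 4.

If it is infinite, then a serious step eventually starts from every iterate, since null steps do not move the point. Hence infinitely many serious steps start within distance $\delta$ of $\bar x$. They satisfy $\theta_kw_k\ge\delta\inf_j\theta_j$, which is positive by (A3). This contradicts Lemma 3. □

COROLLARY 6. *Let $f$ be locally Lipschitz continuous with $\{x\mid f(x)\le f(x_1)\}$ bounded, let every line search be finite, and let $\varepsilon=0$. Then either the safeguarded method stops at a stationary point, or all its cluster points are stationary.*

PROOF. The safeguards affect none of the arguments above. Lemma 1 and Step 3 give (A1) with $\mu=\varrho$. Lemma 1 also gives $D_k\preceq(1+\varrho)I$ for $k>m$ and $\|d_k\|\le(\Lambda+\varrho)L$ for all $k$. These imply (A2) and (A3). □

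In both settings, the method stops after finitely many steps if $\varepsilon>0$. Indeed, in an infinite run Lemmas 3 and 4 with (A3) give $\liminf w_k=0$, while $q_k\le\frac12\max\{1,1/\mu\}\,w_k$ by (7).

## 4 Counterexamples

This section concerns Algorithm 1 without safeguards and is not needed for the preceding proofs. We first show that (A3) cannot be omitted. The idea is that very small changes of the gradient produce very long BFGS directions that are almost orthogonal to the gradient.

THEOREM 7. *Let $n=2$, $C=1$, $t_{max}=2$, $\gamma>0$, and $\varepsilon=0$, and let the other parameters be arbitrary. Fix any deterministic rule that selects $t_I^k\in[t_{min},t_{max})$ from the data observed so far. Then there is a continuously differentiable $f$ with bounded level sets such that the run from $x_1=0$ has the following properties:*

- *it is infinite, and each line search accepts its first trial as a serious step;*
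- *(A1) and (A2) hold;*
- *$(x_k)$ is bounded, and none of its cluster points is stationary.*

PROOF. We first prescribe the values $f_k$ and gradients $\xi_k$, and construct $f$ afterwards. Start with $f_1=0$ and $\xi_1=(0,1)$. Given $d_k$, put

$$s_k=t_I^k\theta_kd_k,\qquad x_{k+1}=x_k+s_k,\qquad\Delta_k=-\xi_k^Ts_k,\qquad f_{k+1}=f_k-\Delta_k.$$

Then $\|s_k\|<2$ and $\Delta_k=t_I^k\theta_kw_k>0$, so (2) holds at the first trial. Define

$$r_k=\tfrac1{10}\min\{1,\Delta_1,\dots,\Delta_k\},\qquad\eta_k=2^{-k}r_k/100.$$

It remains to choose $u_k=\xi_{k+1}-\xi_k$. We shall keep the memory empty.

*The next direction.* Write $(p,q)^\perp=(q,-p)$ and $P_z=zz^T/\|z\|^2$. With an empty memory and $s^Tu>0$, the BFGS matrix is

$$\frac{s^Tu}{\|u\|^2}V^TV+\frac{ss^T}{s^Tu},\qquad V=I-\frac{us^T}{s^Tu}.$$

In the plane, $V=s^\perp(u^\perp)^T/(s^Tu)$, because both sides annihilate $u$ and fix $s^\perp$. Therefore

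$$H_{k+1}=\frac{\|s_k\|^2}{s_k^Tu_k}\big(P_{s_k}+P_{u_k^\perp}\big). \tag{10}$$

For $k\ge2$, define the *slope* $a_k\ne0$ by requiring $d_k$ to be a positive multiple of $\operatorname{sign}(a_k)(\xi_k^\perp-a_k\xi_k)$. Write $a=a_k$ and take $b\ne a$. Let $u_k=\tau\bar u$, where $\tau>0$ and $\bar u$ is the unit vector orthogonal to $\xi_k^\perp-b\xi_k$ with $s_k^T\bar u>0$.

By (10), $H_{k+1}$ is $1/\tau$ times a fixed positive definite matrix. As $\tau\downarrow0$, the direction of $-H_{k+1}\xi_{k+1}$ tends to that of

$$\frac{a}{1+a^2}(\xi_k^\perp-a\xi_k)+\frac{b}{1+b^2}(\xi_k^\perp-b\xi_k).$$

Its slope therefore tends to

$$T(a,b)=\frac{a^2+b^2+2a^2b^2}{(a+b)(1+ab)},$$

provided the denominator is nonzero. We use the two choices

$$T(a,a/2)=a\,\frac{5+2a^2}{6+3a^2},\qquad T(a,-2a)=-a\,\frac{5+8a^2}{1-2a^2}.$$

Thus, for small $\tau$, we can always *continue*, with $0<a_{k+1}/a_k<6/7$. If $|a_k|\le1/10$, we can also *turn*, with $-6<a_{k+1}/a_k<0$. For $k=1$, the step $s_1$ is parallel to $\xi_1$. The choice $b=1$ then gives the limiting direction $\xi_1^\perp-3\xi_1$, so we can arrange $0<a_2<4$.

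In each case we take $\tau$ so small that, in addition,

$$\|u_k\|\le\eta_k,\qquad d_k^Tu_k+\xi_k^Ts_k<0,\qquad\xi_{k+1}^TH_{k+1}\xi_{k+1}\ge\varrho\|\xi_{k+1}\|^2.$$

The second inequality keeps the memory empty, by (4). The third prevents the correction and gives (A1). Condition (A2) is vacuous.

Since $\eta_{k+1}\le\eta_k/2$, all $\xi_k$ lie within $10^{-3}$ of $(0,1)$. Hence the first coordinate of $s_k$ has the sign of $a_k$ as long as $|a_k|\le4$.

*The trajectory.* For $k\ge2$, we turn if the first coordinate of $x_{k+1}$ has the sign of $a_k$ and absolute value at least $100$. Otherwise, we continue.

The first coordinate of $x_2$ is zero and the steps are shorter than $2$. So every turn is immediately preceded by at least $50$ continuations. Since $6(6/7)^{50}<1/100$, induction shows that $|a_k|\le4$ for all $k\ge2$, that $|a_k|<1/10$ at every turn, and that $a_k\to0$ geometrically. In particular, the rule can always be carried out. It keeps the first coordinate of $x_k$ in $(-102,102)$. Moreover, $\Delta_k\le3|a_k|$ for $k\ge2$, so $(f_k)$ is bounded.

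The vectors $\xi_k$ converge to some $\xi_*$, with $\|\xi_k-\xi_*\|\le2\eta_k$. The $k$th increment of the sequence $f_k-\xi_*^Tx_k$ is $(\xi_k-\xi_*)^Ts_k$, which has absolute value at most $4\eta_k$. Hence this sequence has a limit $c_*$, and the affine function $\ell(x)=\xi_*^Tx+c_*$ satisfies

$$|f_k-\ell(x_k)|\le8\eta_k.$$

Thus $\xi_*^Tx_k$ is bounded. As the first coordinate of $x_k$ is also bounded, so is $(x_k)$.

*The objective.* For $j>k$ we have

$$\ell(x_k)-\ell(x_j)\ge\Delta_k-16\eta_k\ge9r_k.$$

Hence $\|x_k-x_j\|>4r_k$, and the closed discs with centers $x_k$ and radii $r_k$ are disjoint.

Take a $C^1$ function $\chi:\mathbb R^2\to[0,1]$ that equals $1$ near the origin, vanishes outside the unit disc, and satisfies $\|\nabla\chi\|\le2$. Set

$$\psi_k(x)=\chi\Big(\frac{x-x_k}{r_k}\Big)\big(f_k+\xi_k^T(x-x_k)-\ell(x)\big).$$

Then $|\psi_k|\le10\eta_k$ and $\|\nabla\psi_k\|\le22\eta_k/r_k<2^{-k}/4$. With $R=1+\sup_k\|x_k\|$, the function

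$$f(x)=\ell(x)+\sum_{k=1}^\infty\psi_k(x)+\max\{0,\|x\|-R\}^2$$

is therefore $C^1$ and has bounded level sets. It satisfies $f(x_k)=f_k$ and $\nabla f(x_k)=\xi_k$, so Algorithm 1 applied to $f$ reproduces the prescribed run. Finally, on the disc $\|x\|\le R$, which contains all cluster points,

$$\|\nabla f(x)\|\ge\|\xi_*\|-\tfrac14>\tfrac12.\qquad\square$$

Next we show that (A1) is not automatic either. The reason is that a pair may pass the test (4) with a BFGS direction and then be used in an SR1 matrix.

EXAMPLE 8. Let $C=3$, $\gamma=1/6$, $\omega=1$, $t_I^k=1$, and $x_1=0$. Take any smooth function with bounded level sets and the following data.

| Point | $f$ | $\nabla f$ |
|---|---|---|
| $(0,0)$ | $0$ | $(-1,0)$ |
| $(1,0)$ | $-1$ | $(-3/4,0)$ |
| $(4,0)$ | $-1/4$ | $(1/4,2)$ |

The first step is serious, and its pair is not stored. By (10), $H_2=4I$, so $d_2=(3,0)$. The second step is null with $\beta_3=1/2$, and its pair $s_2=(3,0)$, $u_2=(1,2)$ passes (4). Formula (5) and Step 6 give

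$$H_3=\begin{bmatrix}-1&2\\2&-1\end{bmatrix},\qquad\tilde\xi_3=(-5/8,\,1/4),\qquad\tilde\beta_3=1/16.$$

Thus $w_3=(29\varrho-61)/64<0$, even after the correction. If the last gradient is changed to $(1/4,0)$, then $H_3=\operatorname{diag}(3,1)$, so the bound $H_k\preceq I$ can fail as well.

## 5 Conclusion

We have derived the convergence of the limited memory bundle method under (A1)–(A3) from a separating inequality, a descent estimate, and a quadratic expansion. The proof covers $\gamma>0$ and the convex case $\gamma=0$ together. Without (A3), the theorem fails even for continuously differentiable functions. With the safeguards (S1) and (S2), it holds under the original assumptions on the objective and the line search.

We do not know whether (A2) can be omitted when (A1) holds. The practical effect of the safeguards also remains to be tested, since (S1) rejects every pair with $s^Tu\le\|s\|^2$.
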